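# Deterministic Correlation Clustering in Constant Many Local Rounds: The Threshold Is $1+\sqrt2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The agreement algorithm of Cohen-Addad et al. (ICML 2021) approximates correlation clustering on unweighted complete signed graphs by a deterministic rule in which each vertex sees only a constant distance. We determine the best ratio that any such rule can achieve. We work in the LOCAL model, with unique identifiers and no limit on message size or local computation. For every $\varepsilon>0$ we give a deterministic $(1+\sqrt2+\varepsilon)$-approximation whose number of rounds depends only on $\varepsilon$. We also show that every deterministic $(1+\sqrt2-\varepsilon)$-approximation needs $\Omega_\varepsilon(\log^* n)$ rounds. The best previously published ratio that we know for this setting is $359$.

## 1 Introduction

In correlation clustering [BBC04], every pair of objects is marked as similar or dissimilar. The task is to partition the objects so that as few marks as possible are contradicted. The Pivot algorithm gives a $3$-approximation [ACN08]. Linear programming improved this to $2.06$ [CMSY15] and then to $1.485+\varepsilon$ [CCL+24]. A recent preprint goes slightly below $4/3$ [AK27].

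These algorithms are sequential. Cohen-Addad, Lattanzi, Mitrović, Norouzi-Fard, Parotsidis and Tarnawski [CLM+21] showed that a constant number of massively parallel (MPC) rounds suffices for a constant ratio. Later constant-round algorithms reach $3+\varepsilon$ [BCMT22] and, in MPC, ratios below $2$ [CLP+24, CCL+25].

The later algorithms give up a notable property of the first. The rule of [CLM+21] keeps edges whose endpoints have nearly equal neighborhoods, prunes them once, and returns the connected components. It is deterministic, and the cluster of a vertex depends only on a ball of constant radius. Randomness enters only to save memory. By contrast, the later algorithms use randomness to choose among competing clusters. The deterministic rule has ratio about $701$ by the analysis in [CLM+21], and $359$ by that of Cao, Li and Ye [CLY24]. This leaves a basic question: *how good can a clustering be if it is determined by constant-radius neighborhoods?* We answer it exactly.

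**The LOCAL model.** The similar pairs are the links of a network whose vertices have distinct identifiers [Lin92]. In each round, every vertex computes and exchanges messages with its neighbors. Neither computation nor message size is restricted. An $R$-round deterministic algorithm is thus a function from radius-$R$ neighborhoods to outputs. Each vertex outputs a label, and vertices with equal labels form a cluster.

**Our contribution.** We prove matching upper and lower bounds.

**Theorem 1.** *For every $\varepsilon>0$ there are a number $R(\varepsilon)$ and a deterministic LOCAL algorithm that, on every unweighted complete signed graph, computes a $(1+\sqrt2+\varepsilon)$-approximate correlation clustering in $R(\varepsilon)$ rounds.*

**Theorem 2.** *For every $\varepsilon>0$ there is a $k$ such that every deterministic LOCAL algorithm with ratio $1+\sqrt2-\varepsilon$ needs $\Omega_\varepsilon(\log^* n)$ rounds on $2k$-regular networks with $n$ vertices. This holds even if $n$ is known and the identifiers are $1,\dots,n$.*

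The bound $R(\varepsilon)$ depends on neither $n$ nor the degrees. It is triply exponential in $\mathrm{poly}(1/\varepsilon)$, so the algorithm is not a practical one. Theorem 2 does not apply to randomized algorithms or to general MPC algorithms.

**Techniques and Roadmap.** The hard instance is a high power of a cycle. There a deterministic local algorithm cannot choose where to cut, and does essentially no better than singletons. Singletons cost about $1+\sqrt2$ times the optimum. Theorem 1 says that no graph is worse, and its proof has two main parts.

First, call a set *good* if making it a cluster beats singletons by noticeably more than this factor. We prove that a good set forces the graph to contain a nearby landmark, namely an isolated near-minimizer of a submodular energy. The landmarks cover all good sets by regions of bounded diameter and bounded overlap, with no symmetry breaking. The uncrossing step is modeled on Hamidoune's isoperimetric method [Ham96].

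Second, the regions compute a fractional packing of candidate clusters. We cannot select among overlapping candidates, but identifiers let us order them. Each vertex then follows its first or its last candidate. We bound the loss by a counting argument related to Pollard's inequality [Pol74], and the constant $1+\sqrt2$ appears again.

Section 3 presents the algorithm, its analysis and its implementation. Section 4 proves the lower bound.

## 2 Preliminaries

Let $G=(V,E)$ be the graph of similar pairs. The *cost* of a partition is the number of edges between clusters plus the number of non-edges inside clusters. Its minimum is $\mathrm{OPT}$.

**Notation.** As in [CLM+21], each vertex belongs to its own neighborhood $N(v)$. We write
$$d(v)=|N(v)|,\quad d(v,S)=|N(v)\cap S|,\quad e(A,B)=\sum_{v\in A}d(v,B),\quad \operatorname{vol}(S)=\sum_{v\in S}d(v).$$
Sums over $u,v$ range over ordered pairs and include $u=v$. Let $\sigma_{uv}=1$ if $v\in N(u)$, and $\sigma_{uv}=-1$ otherwise. The *gain* of a partition $\mathcal P$ is
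$$\operatorname{gain}(\mathcal P)=\sum_{C\in\mathcal P}\sum_{u,v\in C}\sigma_{uv}=\operatorname{vol}(V)-2\operatorname{cost}(\mathcal P).$$
We fix the constants
$$\rho=1+\sqrt2,\qquad \theta=1-1/\sqrt2,\qquad \kappa=\rho/2,$$
so that $2\rho\theta=\sqrt2$. We assume that $\varepsilon$ is below a small absolute constant. *Bounded* always means bounded by a function of $\varepsilon$.

**Fact 2.1** ([CLM+21]). *A deterministic $O(1)$-round algorithm computes a partition of cost $O(\mathrm{OPT})$ in which every non-singleton cluster $K$ satisfies $|N(u)\triangle K|\le\alpha|K|$ for all $u\in K$, where $\alpha=1/100$.*

We call these clusters *atoms*. The fact concerns Algorithm 1 of [CLM+21] with $\beta=\lambda=1/2400$. Section 3.1 of that paper proves the cost bound and $d(u,K)\ge(1-9\beta)|K|$. It also gives $d(u)\le d(x)/(1-4\beta)$ for a vertex $x\in K$ with $d(x,K)\ge(1-\beta)d(x)$. Hence $d(u)\le|K|/(1-5\beta)$ and $|N(u)\triangle K|\le24\beta|K|$.

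## 3 Algorithm

**Definition 3.1.** The *surplus* of a set $S$ is
$$\operatorname{sur}(S)=\operatorname{vol}(S)-\rho\sum_{v\in S}|N(v)\triangle S|.$$
A nonempty set $S$ is *tidy* if $2d(v,S)\ge|S|+\theta d(v)$ for all $v\in S$. It is *good* if it is tidy and $\operatorname{sur}(S)\ge\varepsilon|S|^2$. Its *scale* is the power of two $s$ with $s\le|S|<2s$.

Expanding the definition gives
$$\operatorname{sur}(S)=\rho\sum_{u,v\in S}\sigma_{uv}-\sqrt2\operatorname{vol}(S)=2\rho\Big(e(S,S)-\tfrac12|S|^2-\theta\operatorname{vol}(S)\Big).\tag{1}$$

> **Algorithm 1** Local-Clustering$(G)$
>
> 1. Output isolated vertices as singletons, and compute the atoms. Every other vertex $v$ joins an atom $K$ with $2d(v,K)-|K|\ge d(v)/3$, if there is one. Output the enlarged atoms, and continue in the graph induced by the remaining vertices.
> 2. Cover the good sets by regions (Lemma 3.4).
> 3. Let the regions compute a fractional packing of tidy sets (Lemma 3.8).
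> 4. Arrange the packing in layers and form first and last cells (Lemma 3.10).
> 5. Round the cells to a partition (Lemma 3.11).

### 3.1 Analysis

Most of the work is an additive guarantee, proved in Sections 3.1.1–3.1.4. Section 3.1.5 uses Line 1 to make it multiplicative.

**Theorem 3.2.** *On any graph, Lines 2–5 compute a partition $\mathcal P$ such that, for every family $\mathcal O$ of disjoint sets,*
$$\operatorname{gain}(\mathcal P)\ge\sum_{S\in\mathcal O}\operatorname{sur}(S)-97\varepsilon\operatorname{vol}(V).$$

#### 3.1.1 Properties of good sets

**Fact 3.3.** *Let $v\in S$.*

1. *We have $\operatorname{sur}(S)-\operatorname{sur}(S\setminus\{v\})\le4d(v)$. If this difference is nonnegative for all $v\in S$, then $S$ is tidy.*
2. *If $S$ is tidy, then $0.58|S|\le d(v,S)\le d(v)\le4|S|$. Hence any two vertices of $S$ have at least $|S|/7$ common neighbors in $S$, and the sizes of intersecting tidy sets differ by a factor below $7$.*

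*Proof.* By (1), the difference equals $2\rho(2d(v,S)-|S|-\theta d(v)-\frac12)$. This is at most $2\rho(1-\theta)d(v)\le4d(v)$. Tidiness gives $(2-\theta)d(v,S)\ge|S|$ and $\theta d(v)\le|S|$. ∎

The following lemma is our main structural result.

**Lemma 3.4.** *In a bounded number of rounds one can compute a family of vertex sets, called regions, such that:*

- *every good set lies in a region;*
- *every region has bounded diameter in $G$;*
- *every vertex lies in at most $M=M(\varepsilon)$ regions.*

**Frames.** The proof uses an integer $L$ and a grid step $\gamma>0$. Both depend only on $\varepsilon$ and are chosen in Lemma 3.5.

For a scale $s$, let $V_s=\{v:d(v)\le8s\}$. This set contains every tidy set of scale $s$. A *split* of a pair $(U,U')$ of vertex sets replaces $U$ by $\{u\in U:d(u,U')\le t\}$ or by its complement in $U$, where $t\in\gamma s\mathbb Z\cap[0,8s]$. It may instead do the same with $U$ and $U'$ exchanged.

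A *frame* of scale $s$ consists of:

- a sequence of at most $L$ splits, leading from $(V_s,V_s)$ to a pair $(U,U')$;
- numbers $D,D'\in\gamma s\mathbb Z\cap(0,8s]$ and $c\in\gamma\mathbb Z\cap[-\frac23,\frac23]$.

Each scale has a bounded number of frames.

Fix a frame. Form the bipartite graph on disjoint copies of $U$ and $U'$, joining $u$ to $v$ when $v\in N(u)$. Give the elements of $U$ mass $\nu=1/D'$ and those of $U'$ mass $\nu=1/D$. For real functions on $U\sqcup U'$, put
$$\|f\|=\sum_w\nu(w)|f(w)|,\qquad\langle f,h\rangle=\sum_w\nu(w)f(w)h(w),\qquad Tf(w)=\sum_{w'\sim w}\nu(w')f(w').$$
The operator $T$ is self-adjoint, and $|Tf|\le\|f\|$ pointwise.

Let $\omega=(1-c)\max(1,T\mathbf 1)$ on $U$ and $\omega=(1+c)\max(1,T\mathbf 1)$ on $U'$. Put $\eta=\varepsilon/320$. For $0\le f\le1$, define
$$g(f)=\langle\omega,f\rangle-\langle f,Tf\rangle,\qquad\Phi(f)=g(f)+\eta\sqrt{\|f\|},\qquad g_0=\frac{1-c^2}{2}.$$
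Such an $f$ is *admissible* if $\|f\|\ge1$ and $\Phi(f)\le g_0-\eta$.

The sum of $\nu f\,T\mathbf 1$ over either side is at least $\frac12\langle f,Tf\rangle$, so $g\ge0$. If $f$ has mass $a$ on $U$ and mass $b$ on $U'$, then
$$g(f)\ge(1-c)a+(1+c)b-2ab=g_0-\tfrac12(a+b-1)^2+\tfrac12(a-b-c)^2.$$
Every admissible function therefore satisfies
$$1+2\eta\le\|f\|\le\eta^{-2}.\tag{2}$$
For $S\subseteq V$, write $\widehat S=(S\cap U)\sqcup(S\cap U')$.

**Lemma 3.5.** *For every good set $S$ there is a frame of its scale in which the indicator of $\widehat S$ is admissible.*

*Proof.* Put $\varepsilon'=\varepsilon/10$ and $\beta=\varepsilon'/64$. For a pair $(U,U')$, let $A=S\cap U$ and $B=S\cap U'$, and define
$$p=\frac{e(A,B)}{|A||B|},\qquad x=\frac{e(A,U')}{|A||B|},\qquad y=\frac{e(U,B)}{|A||B|},$$
$$\Psi=p-\frac12-\frac\theta2(x+y)+\frac{\varepsilon'}2\Big(\frac1{1+x}+\frac1{1+y}\Big).$$
Always $\Psi\le1$. By (1), the pair $(V_s,V_s)$ has $\Psi\ge2\varepsilon'$. Our splits will only increase $\Psi$, so throughout we have
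$$p\ge\tfrac12+\tfrac\theta2(x+y)+\varepsilon'.\tag{3}$$
In particular, $x,y\ge p>\frac12$ and $x+y\le1/\theta<4$.

*Making degrees regular.* Suppose the average of $(x-d(u,U')/|B|)_+$ over $u\in A$ exceeds $\beta$. Then at least a $\beta/8$ fraction of $A$ has $d(u,U')\le(x-\beta/2)|B|$. Split $U$ at a grid point between $(x-\beta/2)|B|$ and $(x-\beta/4)|B|$.

Both parts meet $A$. Weight them by their shares of $A$. Then $p,x,y$ are the weighted averages of their values on the two parts. The lower part has weight at least $\beta/8$, and its $x$-value is at most $x-\beta/4$.

The function $1/(1+x)$ is convex, with second derivative at least $2/125$ on $[0,4]$. So the weighted average of $\Psi$ exceeds its old value by at least $2\delta$, where $\delta=\varepsilon'\beta^3/64000$. Since $\Psi\le1$, some part of weight at least $\delta$ increases $\Psi$ by at least $\delta$. Keep that part. Treat $B$ symmetrically.

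The process ends after at most $L=\lceil1/\delta\rceil$ splits, and $|A|,|B|\ge\delta^Ls$ throughout. The required grid points exist if $\gamma\le\beta\delta^L/4$.

*Choosing the numbers.* First ignore the grid, and take $D=x|B|$ and $D'=y|A|$. The indicator $f$ of $\widehat S$ then has masses $a=1/y$ and $b=1/x$. Put $m=a+b$ and $c=a-b$. We have $4\theta\le m\le4$ and $ab\ge\frac14$.

Since $\langle f,Tf\rangle=2pab$ and $ab=(m^2-c^2)/4$, inequality (3) gives
$$m-\langle f,Tf\rangle\le\frac m{\sqrt2}-\frac{m^2-c^2}4-2\varepsilon'ab\le\frac12+\frac{c^2}4-\frac{\varepsilon'}2.\tag{4}$$
The left side is at least $|c|$, because $pab\le\min(a,b)$. As $|c|\le2$, this forces $|c|\le2-\sqrt2<0.6$.

The function $T\mathbf 1$ has mean $1$ on each of $A$ and $B$. By the stopping condition, $\max(1,T\mathbf 1)$ has mean at most $1+2\beta$ on each. Hence $\langle\omega,f\rangle\le m-c^2+16\beta$. With (4), we get $g(f)\le g_0-\varepsilon'/4=g_0-8\eta$.

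Thus $\Phi(f)\le g_0-6\eta$ and $\|f\|\ge4\theta>1.17$. Finally, $D,D'\ge\delta^Ls/2$. So for $\gamma$ small enough in terms of $\varepsilon$, moving $D,D',c$ to the grid keeps $f$ admissible. ∎

**Stable functions.** Let $\zeta=\eta^9$ and $Z(f)=\operatorname{supp}f\cup\{w:Tf(w)\ge\frac1{12}\}$. An admissible function $f$ is *stable* if:

- $Tf\ge\frac16$ on $\operatorname{supp}f$; and
- $\Phi(h)\ge\Phi(f)-\zeta$ for every $h$ supported in $Z(f)$ with $0\le h\le1$ and $\|h\|\ge1$.

For $X\subseteq U\sqcup U'$, let $\Omega(X)$ be the result of applying the monotone map $X\mapsto Z(\mathbf 1_X)$ exactly $\lceil1/\zeta\rceil$ times.

**Lemma 3.6.** *If $\mathbf 1_X$ is admissible, then some stable function is supported in $\Omega(X)$.*

*Proof.* Let $f_0=\mathbf 1_X$. Let $f_{i+1}$ minimize $\Phi$ over all $h$ supported in $Z(f_i)$ with $0\le h\le1$ and $\|h\|\ge1$. Every $f_i$ is admissible, and the values $\Phi(f_i)$ are nonincreasing in $[0,\frac12]$. So $\Phi(f_{i+1})\ge\Phi(f_i)-\zeta$ for some $1\le i\le\lceil1/\zeta\rceil$. This $f_i$ is supported in $\Omega(X)$ and satisfies the second condition.

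By (2), we may slightly lower any positive coordinate $w$ of $f_i$ and remain feasible. Minimality then gives $2Tf_i(w)\ge\omega(w)\ge\frac13$, which is the first condition. ∎

Stable functions are the landmarks. The next lemma shows that they cannot slide.

**Lemma 3.7.** *Let $f,f'$ be stable in the same frame, with $\big|\|f\|-\|f'\|\big|\le\zeta$. Put $\xi=f-f'$. Then $\|\xi\|\le\eta/2$ whenever one of the following holds:*

*(a) $\|\xi\|\le\eta$;*

*(b) the sum of $\nu|T\xi|$ over $\operatorname{supp}f\cup\operatorname{supp}f'$ is at most $\zeta$.*

*Proof.* Assume $\Phi(f)\ge\Phi(f')$, and suppose $\|\xi\|>\eta/2$. Let $\lambda=\min(1,\eta/\|\xi\|)$ and
$$h_\pm=\tfrac12\big(f+f'\pm\lambda|\xi|\big).$$
These functions take values in $[0,1]$. Their masses are $\bar m\pm t$, where $\bar m=\frac12(\|f\|+\|f'\|)$ and $\eta/4\le t\le\eta/2$. By (2), both masses are at least $1+\eta$.

Expanding the quadratic form gives
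$$\frac{g(h_+)+g(h_-)}2=\frac{g(f)+g(f')}2+\frac{\langle\xi,T\xi\rangle-\lambda^2\langle|\xi|,T|\xi|\rangle}4.$$
In case (a) we have $\lambda=1$, so the last term is at most $0$. In case (b) it is at most $\zeta/4$.

Since $\bar m\le\eta^{-2}$, the average of $\sqrt{\bar m\pm t}$ is at most $\sqrt{\bar m}-c_0\eta^5$ for an absolute constant $c_0>0$. Also, $\sqrt{\bar m}$ exceeds the average of $\sqrt{\|f\|}$ and $\sqrt{\|f'\|}$ by at most $\zeta$. So some $h\in\{h_+,h_-\}$ satisfies
$$\Phi(h)\le\Phi(f)-c_0\eta^6+2\zeta.$$

Any point of $\operatorname{supp}h\setminus Z(f)$ lies in $\operatorname{supp}f'$, and so has $|T\xi|>\frac1{12}$. In case (a) there is no such point. In case (b) these points have total mass at most $12\zeta$. Setting $h$ to zero on them keeps $\|h\|\ge1$ and raises $\Phi$ by at most $24\zeta\|h\|=O(\eta^7)$. For small $\eta$, this contradicts the stability of $f$. ∎

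*Proof of Lemma 3.4.* Call two stable functions *equivalent* if they belong to the same frame, have the same value of $\lfloor\|f\|/\zeta\rfloor$, and satisfy $\|f-f'\|\le\eta/2$. This relation is transitive by Lemma 3.7(a).

A good set $S$ is *attached* to an equivalence class if the frame has the scale of $S$ and some member of the class is supported in $\Omega(\widehat S)$. The region of a class is the union of its attached sets. By Lemmas 3.5 and 3.6, every good set lies in a region.

*Diameter and locality.* Equivalent functions have intersecting supports. Tidy sets have diameter at most $2$, and $\Omega$ extends a set by distance at most $\lceil1/\zeta\rceil$. So regions have diameter $O(1/\zeta)$.

Membership in $U$ and $U'$ is determined within distance $L+1$. Stability of $f$ is determined within distance $O(L)$ of its support. Thus a vertex finds all its regions by inspecting a ball of radius $O(L+1/\zeta)$.

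*Overlap.* Fix a vertex $v$. By Fact 3.3, it lies in good sets of at most four scales. It therefore suffices to bound the number of its regions for one frame, of scale $s$.

All tidy sets of scale $s$ that contain $v$ lie in
$$Y=\{u\in V_s:|N(u)\cap N(v)\cap V_s|\ge s/7\}.$$
Counting walks of length two from $v$ gives $|Y|\le448s$. Since $T\mathbf 1\le8/\gamma$, one application of $X\mapsto Z(\mathbf 1_X)$ multiplies mass by at most $1+96/\gamma$. So $X=\Omega(\widehat Y)$ has mass at most some bounded $\Lambda$. Every class whose region contains $v$ has a member supported in $X$.

Restrict $T$ to $L^2(X,\nu)$. The squares of its eigenvalues sum to at most $\Lambda^2$. Hence only boundedly many eigenvalues exceed $\zeta/(2\Lambda)$ in absolute value.

Project the functions $X\to[0,1]$ onto the corresponding eigenspaces. The images lie in a ball of radius $\sqrt\Lambda$ in bounded dimension. Divide this ball into boundedly many parts of diameter at most $\zeta/(2\Lambda^{3/2})$.

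If $f$ and $f'$ project into the same part, then $T(f-f')$ has $L^2$ norm at most $\zeta/\sqrt\Lambda$ on $X$. Its $L^1$ norm on $X$ is then at most $\zeta$. By Lemma 3.7(b), each part accounts for at most one class per value of $\lfloor\|f\|/\zeta\rfloor$. By (2), there are boundedly many such values. ∎

#### 3.1.2 A fractional packing

The regions now compete for vertices through a standard dual subgradient iteration.

**Lemma 3.8.** *For some bounded $N$, one can compute a multiset $\mathcal F$ of tidy sets that covers each vertex at most $N$ times and satisfies, for every family $\mathcal O$ of disjoint sets,*
$$\frac1N\sum_{S\in\mathcal F}\operatorname{sur}(S)\ge\sum_{S\in\mathcal O}\operatorname{sur}(S)-4\varepsilon\operatorname{vol}(V).$$

*Proof.* Let $\mu=\varepsilon/M^2$ and $N_0=\lceil(4/\mu+M)/\varepsilon\rceil$. Each vertex has a counter $Q_v$, initially $0$, and a price $\mu d(v)Q_v$. Repeat the following $N_0$ times.

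1. Each region chooses a family of disjoint nonempty subsets of itself that maximizes total surplus minus total price. It adds these sets to $\mathcal F$.
2. If $n_v\le M$ of the chosen sets contain $v$, replace $Q_v$ by $\max(0,Q_v+n_v-1)$.

By Fact 3.3(1), chosen sets are tidy and contain no vertex with $Q_v>4/\mu$. Hence $Q_v\le4/\mu+M$ always. Each vertex is therefore covered at most $N=\lfloor(1+\varepsilon)N_0\rfloor$ times.

Replace each member of $\mathcal O$ by a subset of maximum surplus, which is tidy or empty. Then discard the sets that are not good. This loses at most $2\varepsilon\operatorname{vol}(V)$. Let $F\in[0,\operatorname{vol}(V)]$ be the remaining total surplus.

Assign each remaining set to a region containing it. By the optimality of the regions' choices, the sets chosen in one iteration have total surplus at least
$$F+\mu\sum_vd(v)Q_v(n_v-1).$$
An iteration increases $Q_v^2$ by at most $2Q_v(n_v-1)+M^2$. So $Q_v(n_v-1)$ has average at least $-M^2/2$ over the iterations. The total surplus of $\mathcal F$ is thus at least $N_0(F-\varepsilon\operatorname{vol}(V)/2)$. Dividing by $N$ proves the lemma. ∎

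#### 3.1.3 First and last cells

A *cell system* is a multiset of vertex sets $C$ with rates $z_C\ge0$. Put
$$k_u=\sum_{C\ni u}z_C,\qquad J_{uv}=\sum_{C\ni u,v}z_C.$$
We require that:

- the cells come in boundedly many classes, each consisting of disjoint cells;
- each cell has diameter at most $2$ in $G$, and $|C|\le2d(u)$ for all $u\in C$;
- $\frac12\le k_u\le2$ for all $u$.

Define
$$P_{uv}=\frac{J_{uv}}{k_u+k_v-J_{uv}},\qquad W_{uv}=\begin{cases}P_{uv}&\text{if }\sigma_{uv}=1,\\[2pt]-\dfrac{2J_{uv}}{k_u+k_v}&\text{if }\sigma_{uv}=-1.\end{cases}$$
The *value* of the system is $\sum_{u,v}W_{uv}$.

Suppose each cell has an independent exponential clock of rate $z_C$. Then $P_{uv}$ is the probability that $u$ and $v$ have the same earliest cell. In particular, the matrix $P$ is positive semidefinite.

**A numerical inequality.** A *position* is a pair $(a,i)$ of integers with $1\le i\le a$. Let
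$$x(1)=\kappa-\tfrac12,\qquad x(2)=\kappa-1,\qquad x(a)=0\text{ for }a=0\text{ and }a\ge3.$$
Note that $x(a)\le a/\sqrt2$. For two positions $(a,i)$ and $(b,i')$, put
$$m=\frac{a+b}2,\qquad x=x(a)+x(b),\qquad \ell=\min(i,i')+\min(a-i,b-i'),$$
$$j=\frac\kappa2\big(\mathbf 1[i=i'=1]+\mathbf 1[i=a,\ i'=b]\big).$$
Here $\ell$ is the length of the diagonal through $(i,i')$ in the $a\times b$ grid. For $P\in[0,1]$, let
$$h_P=\max\Big\{\rho-(1+P)j-\frac{\sqrt2\,m-Px}{\ell},\ \ 2j-\rho\Big\}.$$
Give position $(2,1)$ the sign $+1$, position $(2,2)$ the sign $-1$, and all other positions the sign $0$. Let $\varsigma$ be the product of the two signs.

**Lemma 3.9.** *There is a function $H$ on pairs of positions, with $|H|\le3$, such that $h_P\le H-(1-\kappa/2)P\varsigma$ for all $P\in[0,1]$, and $\sum_{i,i'}H\le0$ for all $a,b$.*

*Proof.* By symmetry assume $a\le b$.

*Cases $(a,b)=(1,1)$ and $(1,2)$.* The first expression in $h_P$ is negative at $P=0$ and zero at $P=1$. The second is at most zero. Take $H=0$.

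*Case $(2,2)$.* The first expression is $(1-\kappa/2)(1-P)$ if $i=i'$, and $-(\sqrt2-1)(1-P)$ otherwise. The second is at most $-\kappa$. Since $1-\kappa/2<\sqrt2-1$, we can take $H=(1-\kappa/2)\varsigma$.

In all other cases $\varsigma=0$, and we take
$$H=\max\{\rho-j-(\sqrt2\,m-x)/\ell,\ \ 2j-\rho\}.$$
Only the two corners $(1,1)$ and $(a,b)$ have $j\ne0$, and there $j=\kappa/2$.

*Case $a=1$, $b\ge3$.* The first expression is $\rho-j-b/\sqrt2$. For $b=3$, the sum is $3\rho-9/\sqrt2-\kappa<0$. For $b\ge4$, every entry is negative.

*Case $a=2$, $b\ge3$.* Two entries have $\ell=1$, with first expression $\kappa-b/\sqrt2$. The other $2b-2$ entries have $\ell=2$, with first expression $\frac32\kappa-b/(2\sqrt2)-j$.

- For $b=3$, the sum is $(7-5\sqrt2)/2<0$.
- For $b=4$, the sum is at most $6(0.40)-2(1.62)<0$.
- For $b=5$, the sum is at most $8(0.05)-2(2.32)<0$.
- For $b\ge6$, every entry is negative.

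*Case $a\ge3$.* Now $x=0$. Put $t=\theta m$ and $\delta=(b-a)/2$. Away from the two corners, $H$ equals
$$H_0=-\rho+2\rho\,(\ell-t)_+/\ell.$$
The sum of $(\ell-t)_+$ over the diagonals equals $(a-t)(b-t)$ when $t\in[0,a]$ is an integer. By linear interpolation, it is at most $(a-t)(b-t)+\frac14$ for all real $t\in[0,a]$.

We have $(a-t)(b-t)=m^2/2-\delta^2$ and $ab=m^2-\delta^2$. So if $t\le a$, then
$$\sum_{i,i'}H_0\le\kappa-\rho\delta^2.$$
If $t>a$, this sum equals $-\rho ab$.

Suppose $\delta\le1$. Then $t\le a$, and $H_0>0$ at both corners. Each corner therefore has $H=H_0-\kappa/2$, and $\sum H\le-\rho\delta^2\le0$.

Suppose $\delta\ge\frac32$. Each corner has $H\le H_0+\kappa$, so
$$\sum H\le\max\{3\kappa-\tfrac94\rho,\ 2\kappa-\rho ab\}<0.\qquad∎$$

**Lemma 3.10.** *From $\mathcal F$ one can compute a cell system of value at least*
$$\frac1N\sum_{S\in\mathcal F}\operatorname{sur}(S)-84\varepsilon\operatorname{vol}(V).$$

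*Proof.* Order $\mathcal F$ linearly, using the iteration number and the identifier lists of the region and the set. Given a coloring of $\mathcal F$, we say that $v$ has position $(a,i)$ in $S$ if $v$ lies in exactly $a$ sets with the color of $S$, and $S$ is the $i$-th of them. The *profile* of $S$ is the distribution of the position of a uniformly random $v\in S$.

*Construction.* Let $\chi_0(S)=\lfloor\log_2|S|\rfloor\bmod4$. Divide the possible profiles into boundedly many parts of $\ell_1$-diameter at most $\varepsilon$. The color $\chi_t(S)$ records $\chi_{t-1}(S)$ and the part containing the profile of $S$ under $\chi_{t-1}$.

Compute $\chi_t$ for $t=1,\dots,N_1$, where $N_1=\lceil N/\varepsilon\rceil$. A *layer* is a color class at one of these stages. Put $z=1/(NN_1)$.

For every layer and every set $S$ in it, create two cells of rate $z\kappa/2$. One consists of the vertices for which $S$ is the first set of the layer. The other consists of those for which it is the last.

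Let $a_{\mathcal L}(u)$ be the number of sets of layer $\mathcal L$ that contain $u$. Add a singleton cell $\{u\}$ whose rate makes
$$k_u=\tfrac12+z\sum_{\mathcal L}x(a_{\mathcal L}(u)).$$
This rate is nonnegative, because $\kappa\le a/2+x(a)$ for $a\ge1$, and $z\sum_{\mathcal L}a_{\mathcal L}(u)\le1$. The first cells of a layer are disjoint, and so are its last cells. By Fact 3.3, we have a cell system.

*The loss on one pair.* Fix $u,v$ and write $P=P_{uv}$. In a given layer, suppose that $a$ sets contain $u$, that $b$ sets contain $v$, and that $r$ sets contain both. Define $m$ and $x$ from $a,b$ as before. For a common set $S$, let $j_S$ and $\ell_S$ refer to the positions of $u$ and $v$ in $S$. Counting the common sets up to $S$ and after $S$ shows that $r\le\ell_S$.

Suppose $\sigma_{uv}=1$. After symmetrizing (1), the pair contributes $\rho r-\sqrt2\,m$ to the total surplus of the layer. On the other hand,
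$$W_{uv}=P=(1+P)J_{uv}-P(k_u+k_v-1)\ge z\sum_{\mathcal L}\Big((1+P)\sum_Sj_S-Px\Big).$$
The difference in one layer is
$$\sum_S\big(\rho-(1+P)j_S\big)-(\sqrt2\,m-Px).$$
Since $\sqrt2\,m-Px\ge0$ and $\sum_S1/\ell_S\le1$, this is at most $\sum_Sh_P$.

Suppose $\sigma_{uv}=-1$. The pair contributes $-\rho r$ to the surplus, and $W_{uv}\ge-2J_{uv}$. The difference in one layer is $\sum_S(2j_S-\rho)\le\sum_Sh_P$.

Now sum over all pairs and apply Lemma 3.9. Within each set $S$, the sum of $P_{uv}\varsigma$ is nonnegative, because $P$ is positive semidefinite. Let $\pi_t(S)$ be the profile of $S$ under $\chi_t$, and regard $H$ as a matrix. We obtain
$$\frac1N\sum_{S\in\mathcal F}\operatorname{sur}(S)-\sum_{u,v}W_{uv}\le z\sum_{t=1}^{N_1}\sum_{S\in\mathcal F}|S|^2\,\pi_t(S)^{\top}H\,\pi_t(S).\tag{5}$$

*Profiles are nearly balanced.* Say that $v$ *changes* at stage $t$ if $\chi_t$ separates two sets containing $v$ that $\chi_{t-1}$ does not separate. Each vertex changes at most $N$ times. Let $\varphi_t(S)$ be the fraction of $S$ that changes at stage $t$. Then $\|\pi_t(S)-\pi_{t-1}(S)\|_1\le2\varphi_t(S)$.

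Consider the group of sets of one scale within one layer. By Fact 3.3 and the choice of $\chi_0$, these sets meet no other set of the layer. Let $\bar\pi$ and $\bar\varphi$ be the averages of $\pi_t(S)$ and $\varphi_t(S)$ over the group, with weights $|S|$.

A vertex in $a$ sets of the group takes each position $(a,i)$ exactly once. So $\bar\pi(a,i)$ does not depend on $i$, and Lemma 3.9 gives $\bar\pi^\top H\bar\pi\le0$.

The profiles $\pi_{t-1}(S)$ in the group are within $\varepsilon$ of each other. Hence
$$\pi_t(S)^\top H\,\pi_t(S)\le6\|\pi_t(S)-\bar\pi\|_1\le6\big(\varepsilon+2\varphi_t(S)+2\bar\varphi\big).$$
Sizes in a group differ by a factor at most $2$, so $\sum|S|^2\bar\varphi\le2\sum|S|^2\varphi_t(S)$.

Finally, $|S|\le2d(v)$ for $v\in S$, which gives
$$\sum_{S\in\mathcal F}|S|^2\le2N\operatorname{vol}(V),\qquad\sum_t\sum_{S\in\mathcal F}|S|^2\varphi_t(S)\le2N^2\operatorname{vol}(V).$$
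The right side of (5) is therefore at most $(12\varepsilon+72N/N_1)\operatorname{vol}(V)\le84\varepsilon\operatorname{vol}(V)$. ∎

#### 3.1.4 Rounding the cells

The exponential clocks above describe the cluster-based rounding of [KT02, CCL+24]. We derandomize it with a pessimistic estimator. The estimator remains valid when disjoint cells act simultaneously, even if they are adjacent.

**Lemma 3.11.** *From a cell system one can compute a partition with gain at least $\sum_{u,v}W_{uv}-9\varepsilon\operatorname{vol}(V)$.*

*Proof.* We have $|W_{uv}|\le\min(1,2J_{uv})$ and $\sum_vJ_{uv}\le4d(u)$. Put $W'_{uv}=\max(W_{uv},2W_{uv})$. Let $A$ be the set of unclustered vertices, initially $V$. Define
$$\operatorname{net}_A(C)=\sum_{u,v\in C\cap A}(\sigma_{uv}-W_{uv})-\sum_{u\in C\cap A,\ v\in A\setminus C}W'_{uv}.$$

A *sweep* processes the classes of cells in turn. When a class is processed, each of its cells with $\operatorname{net}_A(C)\ge-\varepsilon\operatorname{vol}(C\cap A)$ outputs $C\cap A$ as a cluster. We perform $\lceil160/\varepsilon^2\rceil$ sweeps and then make the remaining vertices singletons.

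Consider the potential given by the gain of the clusters output so far plus $\sum_{u,v\in A}W_{uv}$. Separating two vertices removes $2W_{uv}$ from it. The nets of the output cells account for this by either $W'_{uv}$ or $2W'_{uv}$, and both are at least $2W_{uv}$. So the potential changes by at least the sum of these nets. It loses at most $\varepsilon\operatorname{vol}(V)$ in total.

It remains to show that little volume survives. By the choice of $W$, every $A$ satisfies
$$\sum_Cz_C\operatorname{net}_A(C)=\sum_{u,v\in A}\Big(J_{uv}(\sigma_{uv}-W_{uv})-\tfrac12(k_u+k_v-2J_{uv})W'_{uv}\Big)=0.\tag{6}$$

Suppose a sweep removes the set $X$ and ends with the set $A$. A cell that was output now has net $0$ and is disjoint from $A$. Every other cell had net below $-\varepsilon\operatorname{vol}(C\cap A)$ at its turn. Since then, only terms that involve $X$ have changed. Weighted by the rates, these terms have total absolute value at most
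$$\sum_{u\in X\text{ or }v\in X}\big(2J_{uv}+2k_u|W_{uv}|\big)\le80\operatorname{vol}(X).$$
By (6), we get $\frac\varepsilon2\operatorname{vol}(A)\le80\operatorname{vol}(X)$.

Some sweep has $\operatorname{vol}(X)\le\varepsilon^2\operatorname{vol}(V)/160$. So at the end $\operatorname{vol}(A)\le\varepsilon\operatorname{vol}(V)$, and $\sum_{u,v\in A}W_{uv}\le8\varepsilon\operatorname{vol}(V)$. ∎

Lemmas 3.8, 3.10 and 3.11 together prove Theorem 3.2.

#### 3.1.5 Approximation Guarantee

We return to the input graph, which we may assume has no isolated vertices. Fix an optimal partition $\mathcal O$. Statements like the next one are familiar from preclustering [CLLN23]. We include a proof.

**Lemma 3.12.** *Each atom $K$ lies in a cluster $O_K\in\mathcal O$ with $|O_K\setminus K|\le2\alpha|K|$. Every $v\in O_K$ has $d(v,K)\ge|K|/4$. Distinct atoms lie in distinct clusters.*

*Proof.* If $\mathcal O$ separated more than $\alpha|K|^2$ unordered pairs of $K$, then making $K$ a cluster of its own would lower the cost. So some cluster $O$ contains at least $(1-2\alpha)|K|$ vertices of $K$.

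By optimality, at least half of the pairs between $O\cap K$ and $O\setminus K$ are edges. This gives $|O\setminus K|\le2\alpha|K|$. A vertex of $K\setminus O$ would have at least $(1-3\alpha)|K|$ disagreements, and at most $5\alpha|K|$ after moving to $O$. Hence $K\subseteq O$.

Optimality also gives $d(v,O)\ge|O|/2$ for $v\in O$, and so $d(v,K)\ge|K|/4$. Finally, two atoms in one cluster would each be at most $2\alpha$ times as large as the other. ∎

**Theorem 3.13.** *Algorithm 1 has cost at most $(\rho+O(\varepsilon))\,\mathrm{OPT}$.*

*Proof.* Call a vertex *misplaced* if it joins an atom $K$ but is not in $O_K$. Call it *missed* if it lies in some $O_K\setminus K$ but joins no atom.

Let $G'$ be the graph left after Line 1. Its vertices are singletons in the partition of Fact 2.1, so its volume is $O(\mathrm{OPT})$. Apply Theorem 3.2 to $G'$, using the clusters of $\mathcal O$ that contain no atom, restricted to $G'$. These sets cover all of $G'$ except the missed vertices.

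Up to $O(\varepsilon)\mathrm{OPT}$, our cost is then bounded by the following charges.

- Each disagreement that touches an enlarged atom is charged $1$.
- Each missed vertex is charged $\frac12$ for each of its edges in $G'$, and $\frac12$ for its loop.
- Every other vertex of $G'$ is charged $\rho/2$ for each disagreement of $\mathcal O$ at that vertex inside $G'$.

Give each disagreement of $\mathcal O$ a budget of $\rho$. A pair with no misplaced or missed endpoint pays its charge from its own budget.

*Misplaced vertices.* Suppose that $v$ is misplaced and joins $K$, and put $q=d(v,K)>|K|/2$. At most $2\alpha|K|$ vertices join $K$. By the joining rule, the number of our disagreements at $v$ is at most
$$d(v)-(2q-|K|)+2\alpha|K|\le2q+4\alpha q\le\rho q.$$
The $q$ edges from $v$ to $K$ are cut by $\mathcal O$, and their budgets pay for these disagreements.

*Missed vertices.* Suppose that $v\in O_K$ is missed, and put $q=d(v,K)$. An edge at $v$ that $\mathcal O$ cuts has total charge at most $(1+\rho)/2$. Its charge is $1$ if both endpoints are missed. So it pays for itself and leaves at least $1/\sqrt2$ to $v$.

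Since $d(v)>3(2q-|K|)$, there are at least $2q-3(|K|-q)-2\alpha|K|$ such edges. The $|K|-q$ non-edges from $v$ to $K$ have no charge and leave $\rho$ each. As $\rho>3/\sqrt2$, the vertex $v$ receives at least $\sqrt2(q-\alpha|K|)$.

It still has to pay for its loop and its edges inside $O_K$. These are charged at most $q+2\alpha|K|$ in total. Since $q\ge|K|/4$ and $\alpha=1/100$, it has enough. No budget has been used twice. ∎

### 3.2 LOCAL Implementation of Algorithm 1

*Proof of Theorem 1.* Line 1 takes $O(1)$ rounds, and Line 2 takes a bounded number by Lemma 3.4.

Regions, tidy sets and cells have bounded diameter in $G$. Each can therefore be simulated by its vertex of least identifier, with ties broken by identifiers. Every packing iteration, recoloring stage and rounding step reads only a ball of bounded radius. The number of these steps is bounded. Each vertex finally outputs the least identifier in its cluster.

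Theorem 3.13 gives the ratio, after rescaling $\varepsilon$. ∎

In the proof, $L$ and $1/\zeta$ are polynomial in $1/\varepsilon$. The numbers $M$, $N$ and $N_1$ are at most doubly exponential in $\mathrm{poly}(1/\varepsilon)$. The number of layers, and hence the number of rounds, is at most triply exponential.

## 4 A Matching Lower Bound

We apply the Ramsey method of Naor and Stockmeyer [NS95], in the form used by Czygrinow, Hańćkowiak and Wawrzyniak [CHW08].

*Proof of Theorem 2.* Let $G$ have vertex set $\mathbb Z_n$, with two vertices adjacent when their cyclic distance is at most $k$.

Cut the cycle into arcs of length $\ell=\lceil\sqrt2\,k\rceil$. This costs $\binom{k+1}2+\binom{\ell-k}2$ per arc, so
$$\mathrm{OPT}\le\big(\sqrt2-1+O(1/k)\big)kn+O(k^2).$$

Now fix an $R$-round deterministic algorithm and a number $\delta>0$. The outputs at $x,\dots,x+2k$ are determined by a window of $w=2k(R+1)+1$ consecutive identifiers. Color each $w$-subset of $\{1,\dots,n\}$ as follows. Write it into the window in increasing order, and record the set $I\subseteq\{1,\dots,2k\}$ of offsets $i$ for which $x$ and $x+i$ receive the same label.

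Let $b=\lceil4w/\delta\rceil$. By the Erdős–Rado bound [ER52], any $n_0$ identifiers contain $b$ whose $w$-subsets all have one color, where $n_0$ is a tower of height $O_{k,\delta}(R+1)$. If $n$ is large and $R\le c\log^*n$ for a small enough $c=c(k,\delta)$, then $n_0\le\delta n$.

Repeatedly extract such sets of $b$ identifiers. Place each one in increasing order on its own arc. Place the remaining identifiers arbitrarily.

At least $(1-2\delta)n$ vertices $x$ lie on such an arc, at least $2w$ positions from its ends. Fix one of them. The vertices $x,\dots,x+k$ all have the same set $I$.

Suppose $I\cap[1,k]$ is nonempty, and let $q$ be its largest element. For each $i\in I\cap[1,k]$, transitivity gives $i+q\in I$, and maximality gives $i+q>k$. So in every case
$$|I\cap(k,2k]|\ge|I\cap[1,k]|.$$
The number of disagreements among the pairs $\{x,x+i\}$ with $1\le i\le2k$ is therefore
$$k-|I\cap[1,k]|+|I\cap(k,2k]|\ge k.$$

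The algorithm thus pays at least $(1-2\delta)kn$. For $\delta$ small, $k$ large and $n$ large, its ratio exceeds $1/(\sqrt2-1)-\varepsilon=1+\sqrt2-\varepsilon$. ∎

## 5 Conclusions and Future Work

For deterministic constant-round LOCAL algorithms, the approximation threshold of correlation clustering is $1+\sqrt2$, and powers of cycles are asymptotically the worst inputs.

Three questions remain. Can $\mathrm{poly}(1/\varepsilon)$ rounds suffice? Can the threshold be reached with short messages and efficient local computation? Can it be reached without identifiers? Our regions, like the clusters of [CLM+21], are defined without identifiers, but our other steps use them to break ties and to order sets.
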